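\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate,algorithm,algorithmic}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Local perfect simulation of the Ginibre point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the Ginibre point process on the whole plane can be simulated exactly by a local rule. The rule takes a Poisson process as input, commutes with translations, and finds the output in a unit disc after reading the input up to an almost surely finite distance $R$. Thus the Ginibre process is a finitary factor of a Poisson process. Our rule satisfies $\PP(R>r)\le C(\log r)^Ar^{-2}$, and every rule commuting with translations satisfies $\PP(R>r)\ge cr^{-2}$, so the optimal tail exponent is $2$. The main tool is a screening estimate for Ginibre-type kernels whose reference measure has atoms.
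\end{abstract}

\maketitle

\section{Introduction}

The Ginibre process \cite{Gin} describes the bulk eigenvalues of a large complex Gaussian matrix, and also a planar Coulomb gas at inverse temperature $2$. It is the standard example of a stationary point process with repulsion. Its points interact at long range, and it is number rigid: the configuration outside a disc determines the number of points inside \cite{GP}.

Decreusefond, Flint and Vergne \cite{DFV} studied how to simulate this process. Since it has infinitely many points, they truncate its kernel, restrict it to a disc, or do both, and then use Gaussian matrices or the sequential algorithm of \cite{HKPV}. That algorithm was accelerated in \cite{DM,LR}, and coupling from the past was used in \cite{DFL}. All these methods fix a compact set or a rank in advance, and treat all its points as one system. Lavancier and Rubak \cite[Remark 3.1]{LR} observe that the last conditional densities of the sequential algorithm depend on the whole configuration, which defeats attempts to localize it.

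Here we simulate the stationary process itself. We construct a map, commuting with translations, which turns a Poisson process into a Ginibre process. The output in the unit disc is determined by the input in a disc of random radius $R$, and one can tell from the input when enough has been read. Different windows can therefore be simulated separately, in any order, and they are pieces of one exact sample on the plane. We prove in Theorems~\ref{thm:upper} and~\ref{thm:lower} that, for $r\ge2$,
\[
\frac{c}{r^2}\le \PP(R>r)\le \frac{C(\log r)^A}{r^2},
\]
where $c,C,A$ are absolute constants, and the lower bound holds for \emph{every} such map. In particular one can have $\E R^p<\infty$ if and only if $p<2$. These are statements about locality; we do not estimate the number of arithmetic operations.

Maps of this kind are called finitary codings. They are known to exist for high temperature Markov fields \cite{BS} and for finitely dependent fields \cite{Sp}. For the critical Ising model \cite{BS} and for proper $3$-colourings \cite{HSW}, the radius must have a heavy tail. Stationary determinantal processes on $\Z^d$ are Bernoulli \cite{LS}, and those on $\R^d$ with a translation invariant kernel are isomorphic to Poisson processes \cite{Os}. These isomorphisms are not shown to be finitary, and the Ginibre kernel is not translation invariant. We know of no published finitary coding of the Ginibre process, with any tail.

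Our construction replaces Lebesgue measure by a random finite set of weighted candidates in each bounded region. The weights are then doubled or halved, and the candidates accepted or deleted, in such a way that the conditional law of the output is a martingale and stays determinantal. At scale $\ell$ we only touch candidates which have little effect on the variance of linear statistics at that scale. This leaves a power of $\log \ell$ candidates in each disc of radius $\ell$, and keeps that variance bounded below. The central estimate, Theorem~\ref{thm:screen}, turns this lower bound into decay of the kernel beyond distance $\ell$, up to logarithms. Decay estimates such as \cite{Ch} need a subharmonic weight, whereas our weights are atomic and have no regularity.

Martingales of tilted measures are the localization schemes of \cite{CE}, random sets of candidates are used in \cite{DCV}, and the martingale property of conditional kernels is due to \cite{BQS}. Our comparison of two runs follows the pattern of a Lieb--Robinson bound \cite{LiR}. The lower bound comes from the integrality of charge, in the spirit of \cite{AGL}.

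Section~\ref{sec:not} contains the definitions and some general facts on kernels. Section~\ref{sec:moves} describes the elementary operations, and Section~\ref{sec:screen} proves the screening estimate. In Section~\ref{sec:gin} we give the algorithm and prove both bounds.

\section{Notations and general results}\label{sec:not}

We write $B(z,r)$ for an open disc, $B_r=B(0,r)$, and $\dd z$ or $|\cdot|$ for Lebesgue measure. The letters $c,C$ denote positive absolute constants which may change from line to line. The Ginibre process $\mu$ is the determinantal process with kernel
\[
K(z,w)=\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}
\]
with respect to $\dd z$.

\subsection{Point processes and codings}

Let $\Pi$ be a Poisson process of intensity one on $\C$.

\begin{defin}
A \emph{coding} is a measurable map $\Phi$, commuting with translations, such that $\Phi(\Pi)$ has law $\mu$. A \emph{coding radius} is a random variable $R$ such that, for each $r$, the event $\{R\le r\}$, and on this event the set $\Phi(\Pi)\cap B_1$, are almost surely functions of $\Pi\cap B_r$. The coding is \emph{finitary} if it has an almost surely finite coding radius.
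\end{defin}

It is convenient to use a richer input. Let $\Xi$ be a Poisson process on $\C\times\R_+\times[0,1]$ with Lebesgue intensity. We call the coordinates position, time and mark. The next proposition uses a device from \cite{HLS}.

\begin{prop}\label{prop:noise}
One can realize $\Xi$ as a function of $\Pi$ commuting with translations, with the following property. For each $r\ge1$, on an event of probability at least $1-Ce^{-cr^2}$ which depends only on $\Pi\cap B_{3r+7}$, the points of $\Xi$ with position in $B_r$ are determined by $\Pi\cap B_{3r+7}$.
\end{prop}

\begin{proof}
Call $m$ a seed if it is the midpoint of two points of $\Pi$ at distance less than $1$, the disc $B(m,4)$ contains no other point, and every unit disc centred at distance $6$ from $m$ contains a point. This depends on $\Pi\cap B(m,7)$. Two seeds $m,m'$ are at distance at least $3.5$. They are in fact at distance more than $8.5$, for otherwise an empty unit disc would be centred at distance $6$ from $m$ and $2.5$ from $m'$. Hence rotating the pair of a seed about its midpoint does not change the set of seeds. By Mecke's formula, the directions of the pairs are independent and uniform given the seeds.

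Use the direction at $m$ to generate a copy of $\Xi$, translate it by $m$, and keep the points with position in the Voronoi cell of $m$. The union has the law of $\Xi$. If $B_r$ contains a seed, only seeds in $B_{3r}$ contribute to $B_r$. By independence in disjoint discs, this fails with probability at most $Ce^{-cr^2}$.
\end{proof}

\subsection{Determinantal processes}

Let $\F$ be the space of $f\in L^2(\C)$ such that $e^{|z|^2/2}f$ is entire. Its reproducing kernel is $K$. Suppose that a positive measure $\nu$ differs from $\dd z$ by a finite signed measure with bounded support. Define $T_\nu$ on $\F$ by $\langle T_\nu f,f\rangle=\int|f|^2\dd\nu$. Then $T_\nu-I$ is trace class and $T_\nu$ is injective, hence invertible.

\begin{defin}
A \emph{state} is a pair $s=(\nu,F)$, where
\[
\nu=1_{\C\setminus D}\,\dd z+\sum_{y\in Y}w_y\delta_y ,
\]
$D$ is a bounded Borel set, $Y$ and $F$ are disjoint finite sets, and $w_y>0$. The points of $Y$ are called \emph{atoms}. Let $H=\{f\in\F:f|_F=0\}$, a closed subspace of $L^2(\nu)$. Let $P$ be the orthogonal projection onto $H$, and $G$ its reproducing kernel. We denote by $\mu_s$ the law of the union of $F$ and the determinantal process with kernel $G$ with respect to $\nu$.
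\end{defin}

The initial state $(\dd z,\emptyset)$ gives $\mu$. From now on, norms and scalar products are those of $L^2(\nu)$, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. We put $Q=I-P$ and $N(\dd x)=G(x,x)\nu(\dd x)$, so that $\|1_BP\|_{\rm HS}^2=N(B)$. For atoms $x,y$ we write
\[
a_y=\sqrt{w_y}\,G(\cdot,y),\qquad P_{xy}=\sqrt{w_xw_y}\,G(x,y),\qquad p_y=P_{yy}=\|a_y\|^2 .
\]
Thus $a_y$ is the image under $P$ of the unit vector at $y$.

Let $Z_F(\nu)$ be the Fredholm determinant of the compression of $T_\nu$ to $H$. If $0\le h\le1$ and $1-h$ has bounded support, the mean of $\prod_xh(x)$ for the determinantal process is $\det(I-P(1-h)P)$, see \cite{ST}. Therefore
\begin{equation}\label{eq:gen}
\E_{\mu_s}\prod_xh(x)=\frac{Z_F(h\nu)}{Z_F(\nu)}\prod_{x\in F}h(x).
\end{equation}
For a bounded function $\chi$, set
\[
\Var_s(\chi)=\frac12\iint|\chi(x)-\chi(y)|^2|G(x,y)|^2\,\nu(\dd x)\nu(\dd y)=\frac12\|[\chi,P]\|_{\rm HS}^2 .
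\]
When $\chi$ has bounded support, expanding the square gives
\begin{equation}\label{eq:hankel}
\Var_s(\chi)=\|Q\chi P\|_{\rm HS}^2 .
\end{equation}

Point (iii) below is the classical dipole sum rule, and (iv) is a local form of the Berger--Shaw inequality \cite{BSh}.

\begin{prop}\label{prop:basic}
Every state has the following properties.
\begin{enumerate}[(i)]
\item $|G(z,w)-K(z,w)|\le C_se^{-(|z|^2+|w|^2)/4}$, with $C_s$ depending on the state.
\item If $g\in L^2(\nu)$ has bounded support, then $x^nPg\in H$ and $\bar x^nQg\in H^\perp$ for all $n\ge0$.
\item $\int(x-y)|G(x,y)|^2\nu(\dd x)=0$ for all $y$.
\item For every disc $B$ of radius $\rho$, $\ \iint_{B\times B}|x-y|^2|G(x,y)|^2\,\dd\nu\,\dd\nu\le2\rho^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $T=T_\nu=I+S$, and let $E$ be evaluation on $F$. Then $G$ is the kernel of
\[
T^{-1}-T^{-1}E^*(ET^{-1}E^*)^{-1}ET^{-1},\qquad\text{where } T^{-1}=I-S+ST^{-1}S .
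\]
Both $S$ and $E$ only involve values on a compact set, where $|K(\cdot,z)|\le C_se^{-|z|^2/4}$. This gives (i).

By (i), $Pg$ decays faster than any power, so $x^nPg\in H$. Since $H$ has finite codimension in $\F$, the functions $q(x)e^{-|x|^2/2}$, with $q$ a polynomial vanishing on $F$, are dense in $H$. They are stable under multiplication by $x$, whence (ii). For (iii), the function $(x-y)G(x,y)$ belongs to $H$ and vanishes at $y$, so it is orthogonal to $G(\cdot,y)$.

By the same density and Fatou's lemma, it suffices to prove (iv) for the kernel $K_n$ of the polynomials of degree less than $n$ in $L^2(\sigma)$, where $\sigma=\prod_{y\in F}|x-y|^2e^{-|x|^2}\nu$. With $\Delta$ the Vandermonde determinant, Heine's formula reads
\[
K_n(x,y)=\frac{n}{\int|\Delta|^2\dd\sigma^{\otimes n}}\int\prod_{i<n}(x-x_i)\overline{(y-x_i)}\;|\Delta|^2\,\dd\sigma^{\otimes(n-1)} .
\]
Split each integration into $B$ and its complement. For $\sigma$-almost all $x,y\in B$ this gives
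\[
K_n(x,y)=\E\big[q(x)\overline{q(y)}K^q_m(x,y)\big].
\]
Here the expectation is over the determinantal process with kernel $K_n$, $m$ is its number of points in $B$, and $q$ is the monic polynomial whose roots are its other points. The kernel $K_m^q$ is that of the projection $P_m$ onto the polynomials of degree less than $m$ in $L^2(|q|^21_B\sigma)$. By Jensen's inequality it suffices to treat $K^q_m$. If $z$ is the centre of $B$, the double integral for $K_m^q$ equals $2\|(I-P_m)(x-z)P_m\|_{\rm HS}^2$. This operator has rank at most one and norm at most $\rho$.
\end{proof}

\section{Simulation of determinantal processes by local moves}\label{sec:moves}

We describe two random operations $s\mapsto s^+$, each satisfying $\E\mu_{s^+}=\mu_s$.

\subsection{Discretization of the reference measure}

Fix a small absolute constant $\eps>0$.

\begin{prop}\label{prop:zeta}
Let $0<|U|<\infty$. There is a random measure $\zeta=\sum w_y\delta_y$ with finitely many atoms, all in $U$, such that:
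\begin{enumerate}[(i)]
\item $\big|\zeta(U)-|U|\big|\le\eps|U|$ almost surely;
\item for every $m$, the mean of $\zeta^{\otimes m}$ restricted to distinct points is Lebesgue measure on $U^m$;
\item the law of the number of atoms does not depend on $U$, and has moments of all orders.
\end{enumerate}
\end{prop}

\begin{proof}
Let a time $u$ run from $0$ to $1$, and let $m(u)$ be $1-u$ plus the total weight of the atoms produced so far. Put $\eps_i=2^{-i-1}\eps$. During phase $i=1,2,\dots$, atoms of weight $\eps_i^4$ arrive at rate $\eps_i^{-4}$, so that $m$ is a martingale. The phase ends as soon as $m$ has moved by at least $\eps_i$ since the phase began. Thus $|m-1|\le\sum2\eps_i=\eps$.

By Doob's inequality, phase $i$, once begun, ends before time $1$ with probability at most $\eps_i^2$. So phase $i+1$ is reached with probability at most $2^{-i^2}$. As phase $i$ produces at most $2\eps_i^{-4}$ atoms, (iii) follows.

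Place the atoms independently and uniformly in $U$, and multiply their weights by $|U|$. For bounded $f$, the process $e^{(1-u)\int_Uf}\prod(1+w_yf(y))$, where the product is over the atoms produced by time $u$, is a bounded martingale. Hence $\E\prod(1+w_yf(y))=e^{\int_Uf}$. Expanding in powers of $f$ gives (ii).
\end{proof}

\begin{algorithm}[h]
\caption{Discretization of a state $(\nu,\emptyset)$ around a point $x$}\label{algo:disc}
\begin{algorithmic}
\STATE $U\leftarrow B(x,\eps)\setminus D$; if $|U|=0$, skip the loop and take $\nu^+=\nu$
\REPEAT
\STATE {\bf sample} $\zeta$ as in Proposition~\ref{prop:zeta}, and $\theta$ uniform on $[0,1]$
\STATE $\nu^+\leftarrow\nu-1_U\dd z+\zeta$
\UNTIL{$\theta<\det T_{\nu^+}/(2\det T_\nu)$}
\RETURN $(\nu^+,\emptyset)$, with $D\leftarrow D\cup B(x,\eps)$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:disc}
If $\eps$ is small enough, the states obtained from $(\dd z,\emptyset)$ by finitely many calls of Algorithm~\ref{algo:disc} have the following properties.
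\begin{enumerate}[(i)]
\item $|G(z,w)-K(z,w)|\le C\eps e^{-|z-w|}$, with $C$ independent of $\eps$.
\item In a further call, the ratio $\det T_{\nu^+}/\det T_\nu$ is at most $2$, each trial is accepted with probability $1/2$, and $\E\mu_{s^+}=\mu_s$.
\item If two such states agree within distance $\rho$ of $z$ and of $w$, their kernels at $(z,w)$ differ by at most $Ce^{-\rho}$. If they agree on $B(x,\rho)$, with $\rho\ge1$, their ratios in a call at $x$ with the same $\zeta$ differ by at most $Ce^{-\rho}$.
\end{enumerate}
\end{prop}

\begin{proof}
The operator $S=T_\nu-I$ has kernel $\int K(z,y)K(y,w)(\nu(\dd y)-\dd y)$. The logarithm of the integrand has gradient in $y$ at most $C(|z-y|+|y-w|)$. Each set $U$ has diameter at most $2\eps$, and its mass is preserved up to a factor $1\pm\eps$. So it contributes at most $C\eps\int_Ue^{-(|z-y|^2+|y-w|^2)/4}\dd y$, and $|S(z,w)|\le C\eps e^{-|z-w|^2/8}$. For small $\eps$ we get $\int|S(z,w)|e^{|z-w|}\dd w\le1/2$. The Neumann series now gives (i), and also $\|T_\nu^{-1}\|\le2$.

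The trace norm of $T_{\nu^+}-T_\nu$ is at most $3\eps^2$, so the ratio is at most $e^{6\eps^2}\le2$. Take $h$ as in \eqref{eq:gen}, let $\nu_0=h\nu1_{U^c}$, and let $G_0$ be the kernel of $T_{\nu_0}^{-1}$. Fredholm's expansion gives
\[
\det T_{h\nu^+}=\det T_{\nu_0}\sum_{m\ge0}\frac1{m!}\int\det[G_0(x_a,x_b)]\prod_ah(x_a)\,\dd\zeta^{\otimes m}.
\]
The integrands vanish when two points coincide. By Proposition~\ref{prop:zeta}(ii), the mean of this expression is $\det T_{h\nu}$. Together with \eqref{eq:gen}, this proves (ii).

Finally, $(G-G')(z,w)=\int G(z,y)G'(y,w)(\nu'-\nu)(\dd y)$, which gives the first part of (iii). The ratio is the Fredholm series of $G$ with respect to $\zeta-1_U\dd z$, a measure of total variation at most $3\pi\eps^2$. It is therefore a Lipschitz function of $G|_{U\times U}$ for the uniform norm.
\end{proof}

\subsection{Moves on the atoms}

Let $y$ be an atom, $p=p_y$ and $a=a_y$. There are two \emph{moves} at $y$, each with two outcomes. To each outcome we attach a number $\lambda$.
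\[
\begin{array}{c|l|c|c}
\text{move}&\text{outcome}&\text{probability}&\lambda\\ \hline
\text{first, allowed if }p\le2/3&\text{delete }y&(1-p)/2&-1/(1-p)\\
&\text{double }w_y&(1+p)/2&1/(1+p)\\ \hline
\text{second, allowed if }p\ge1/3&\text{transfer }y\text{ from }Y\text{ to }F&p/2&1/p\\
&\text{halve }w_y&1-p/2&-1/(2-p)
\end{array}
\]
In both moves $\E\lambda=0$ and $|\lambda|\le3$, and $y$ ceases to be an atom with probability at least $1/6$.

\begin{prop}\label{prop:move}
A move satisfies $\E\mu_{s^+}=\mu_s$ and
\begin{equation}\label{eq:rank}
G^+(x,x')=G(x,x')-\lambda\,a(x)\overline{a(x')} .
\end{equation}
If $\chi$ is bounded and belongs to $L^2(N)$, and $b=(\chi-\chi(y))a$, $b'=(\bar\chi-\bar\chi(y))a$, then
\begin{equation}\label{eq:dvar}
\Var_{s^+}(\chi)-\Var_s(\chi)=\lambda\big(\|Pb'\|^2-\|Qb\|^2\big)-\lambda^2|\langle b,a\rangle|^2 .
\end{equation}
\end{prop}

\begin{proof}
Write $\nu=\nu_0+w_y\delta_y$. The formula for the determinant of a rank one perturbation gives
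\[
Z_F(h\nu)=Z_F(h\nu_0)+\kappa\,h(y)w_yZ_{F\cup\{y\}}(h\nu_0),
\]
where $\kappa$ depends only on $F$ and $y$. By \eqref{eq:gen}, $\mu_s=(1-p)\mu_0+p\mu_1$, where $\mu_0$ and $\mu_1$ are the laws after deletion and after transfer. Moreover, multiplying $w_y$ by a factor multiplies $p/(1-p)$ by that factor. The first assertion now follows from the table. Equation \eqref{eq:rank} is the formula for the inverse of a rank one perturbation, or, for a transfer, for the kernel of the functions vanishing at $y$.

Insert \eqref{eq:rank} in the definition of the variance, keeping at first the measure $\nu$. The variance changes by
\[
-\lambda\big(2\|b\|^2-\|Pb\|^2-\|Pb'\|^2\big)+\lambda^2\big(p\|b\|^2-|\langle b,a\rangle|^2\big).
\]
We have $G^+(\cdot,y)=(1-\lambda p)G(\cdot,y)$. Except for a transfer, where $G^+(\cdot,y)=0$, the weight of $y$ is multiplied by $1+\lambda/(1-\lambda p)$. In all cases the change of measure thus adds $\lambda(1-\lambda p)\|b\|^2$. The sum is \eqref{eq:dvar}.
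\end{proof}

\section{Screening}\label{sec:screen}

To an integer $j\ge1$ we attach
\[
\ell=2^j,\qquad t=j^2\ell,\qquad \xi=j^5\ell,\qquad\gamma(\rho)=e^{-\sqrt{\rho/\xi}} ,
\]
and we add the index $j$ when several scales are in use. Let
\[
\omega(x)=\frac{1+|x|/t}{6\pi t^2}\,e^{-|x|/t},\qquad \psi(x)=\ell^2\big(1-e^{-|x|^2/\ell^2}\big).
\]
The probability density $\omega$ satisfies $|\nabla\log\omega|\le1/t$ and $|\nabla^2\log\omega|\le C/t^2$. Let $\kappa$ be a Gaussian vector with $\E e^{i\kappa\cdot x}=e^{-|x|^2}$, and put $\chi_z(x)=\ell\sqrt{\omega(x-z)}\,e^{i\kappa\cdot x/\ell}$. Then
\begin{equation}\label{eq:chi}
|\nabla\chi_z|\le C(1+|\kappa|)/\ell,\qquad|\nabla^2\chi_z|\le C(1+|\kappa|)^2/\ell^2 .
\end{equation}
We measure the fluctuations of a state near $z$ at scale $\ell$ by
\[
V_j(z)=\E_\kappa\Var_s(\chi_z),\qquad W_j(z)=\iint\omega(x-z)\psi(x-y)|G(x,y)|^2\,\dd\nu\,\dd\nu .
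\]

\begin{prop}\label{prop:VW}
For every state,
\[
W_j\le V_j\le(1+j^{-4})W_j,\qquad W_j(z)\ge e^{-|z-z'|/t}W_j(z'),\qquad\inf W_{j+1}\ge\inf W_j .
\]
There is an absolute constant $v>0$ such that $W_j\ge2v$ for all $j$, in all the states of Proposition~\ref{prop:disc}.
\end{prop}

\begin{proof}
With $\omega_1=\omega(x-z)$ and $\omega_2=\omega(y-z)$,
\[
\E_\kappa|\chi_z(x)-\chi_z(y)|^2=(\omega_1+\omega_2)\psi(x-y)+\ell^2(\sqrt{\omega_1}-\sqrt{\omega_2})^2e^{-|x-y|^2/\ell^2}.
\]
Since $(\sqrt{\omega_1}-\sqrt{\omega_2})^2\le(\omega_1+\omega_2)|x-y|^2/t^2$ and $ue^{-u}\le1-e^{-u}$, the second term is at most $\ell^2/t^2$ times the first. This is the first assertion, and the second is clear.

The Fourier transform of $\omega_j$ is $(1+t_j^2|k|^2)^{-5/2}$. The quotient of the transforms for $j+1$ and $j$ equals
\[
\exp\Big(-\frac52\int_0^\infty(1-e^{-u|k|^2})\big(e^{-u/t_{j+1}^2}-e^{-u/t_j^2}\big)\frac{\dd u}u\Big),
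\]
which is the characteristic function of a mixture of Gaussians. So $\omega_{j+1}$ is an average of translates of $\omega_j$. As $\psi_{j+1}\ge\psi_j$, the third assertion follows.

For the last one, Proposition~\ref{prop:disc}(i) gives $|G(x,y)|\ge c$ when $|x-y|\le1$, and every annulus $\{1/2<|x-y|<1\}$ has $\nu$-measure at least $1$.
\end{proof}

From now on $j\ge j_0$, where $j_0$ is a large absolute constant chosen after $\eps$ and $v$.

\begin{hyp}[at scale $j$]\label{hyp}
For all $z\in\C$, $\ V_j(z)\ge v$ and $N(B(z,1))\le\ell^5$.
\end{hyp}

For $f\in L^2(\nu)$, write $[f]_z=\|f/(t+|\cdot-z|)\|$. The next proposition rests on the fact that $Q(z-x)^{-1}P$ formally has rank one. The size of this operator is a variance, which Hypothesis~\ref{hyp} bounds from below.

\begin{prop}\label{prop:key}
Assume Hypothesis~\ref{hyp}. For $a\in H$ and $b\in H^\perp$, let
\[
J(z)=\int\frac{a(x)\overline{b(x)}}{z-x}\,\nu(\dd x).
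\]
Then, for every $z_0$, the mean of $|J|$ over $B(z_0,t)$ is at most $Cjt\,[a]_{z_0}[b]_{z_0}$.
\end{prop}

\begin{proof}
To lighten the notation, take $z_0=0$. Put $\delta_1=\ell^{-5}$, $\delta_2=\ell^{-20}$ and $\Gamma(x)=1_{|x-z|\ge\delta_2}/(z-x)$. By Fubini's theorem, the means over $z\in B_t$ of
\[
N(B(z,\delta_i)),\qquad\|\Gamma a\|^2,\qquad\|\Gamma b\|^2,\qquad I(z):=\int_{B(z,\delta_2)}\frac{G(x,x)^{1/2}|b(x)|}{|z-x|}\,\nu(\dd x)
\]
are respectively at most $C\delta_i^2\ell^5$, $Cj[a]_0^2$, $Cj[b]_0^2$ and $C\delta_2\ell^{5/2}[b]_0$. By Markov's inequality we can choose $z\in B_t\setminus(Y\cup F)$, in a set of at least half the measure of $B_t$, such that
\begin{gather*}
N(B(z,\delta_1))\le1/2,\qquad N(B(z,\delta_2))\le\delta_2,\\
\|\Gamma a\|^2\le Cj[a]_0^2,\qquad\|\Gamma b\|^2\le Cj[b]_0^2,\qquad I(z)\le[b]_0 .
\end{gather*}

Fix such a $z$, and let $e=G(\cdot,z)/G(z,z)^{1/2}$, a unit vector of $H$. For $f\in H$, the function $f-\langle f,e\rangle e$ vanishes at $z$, so
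\[
\mathsf Df:=\frac{f-\langle f,e\rangle e}{z-x}\in H .
\]
An element of $H$ has at most half of its squared norm in $B(z,\delta_1)$. Therefore
\begin{equation}\label{eq:D}
\|\mathsf D\|\le\sqrt2/\delta_1,\qquad\|\mathsf Da\|\le\sqrt2\big(\|\Gamma a\|+|\langle a,e\rangle|/\delta_1\big).
\end{equation}
Since $Q\mathsf Df=0$, we also have
\begin{equation}\label{eq:one}
Q\Gamma f=\langle f,e\rangle\,Q\Gamma e-Q1_{B(z,\delta_2)}\mathsf Df,\qquad f\in H .
\end{equation}
The last term defines an operator on $H$ of Hilbert--Schmidt norm at most $\sqrt{2\delta_2}/\delta_1=\sqrt2\,\ell^{-5}$.

We now bound $Q\Gamma P$ from below. By Proposition~\ref{prop:basic}(i), $\Var_s(\Gamma1_{|x|>L})\to0$ as $L\to\infty$, so \eqref{eq:hankel} holds for $\Gamma$. For $x,y\notin B(z,\delta_2)$,
\[
|\Gamma(x)-\Gamma(y)|^2=\frac{|x-y|^2}{|z-x|^2|z-y|^2}\ge\frac{\min(|x-y|,\ell)^2}{(\ell+|z-x|)^4}\ge\frac c{t^2}\,\omega(x-z)\psi(x-y).
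\]
The other pairs contribute at most $2\ell^2\delta_2\sup\omega$ to $W_j(z)$, and $W_j(z)\ge v/2$. Hence $\|Q\Gamma P\|_{\rm HS}\ge c/t$. By \eqref{eq:one} we get $\|Q\Gamma e\|\ge c/t$.

Take $f=a$ in \eqref{eq:one}. This gives $ct^{-1}|\langle a,e\rangle|\le\|\Gamma a\|+\sqrt{\delta_2}\|\mathsf Da\|$, and then \eqref{eq:D} yields $|\langle a,e\rangle|\le Ct\|\Gamma a\|$. As $\mathsf Da\perp b$ and $|e(x)|\le G(x,x)^{1/2}$,
\[
|J(z)|=|\langle a,e\rangle|\,\Big|\int\frac{e\,\bar b}{z-x}\,\dd\nu\Big|\le Ct\|\Gamma a\|\big(\|\Gamma b\|+I(z)\big)\le Cjt\,[a]_0[b]_0 .
\]

This holds on half of $B_t$. To conclude, write $J=J_1+J_2$, where $J_1$ is the contribution of $x\in B_{2t}$. The mean of $|J_1|$ over $B_t$ and the oscillation of $J_2$ on $B_t$ are both at most
\[
Ct\int\frac{|ab|}{(t+|x|)^2}\,\dd\nu\le Ct\,[a]_0[b]_0 .
\]
Averaging over the good half bounds $|J_2|$ at one point of $B_t$, hence on all of it.
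\end{proof}

\begin{thm}\label{thm:screen}
Let $j\ge j_0$, and let $s$ be a state satisfying Hypothesis~\ref{hyp} at scale $j$. Then, for all $z\in\C$ and $\rho\ge0$,
\[
\big\|1_{\C\setminus B(z,\rho)}\,P\,1_{B(z,t)}\big\|\le3\gamma(\rho).
\]
\end{thm}

\begin{proof}
Take $z=0$ to lighten the notation. The bound is trivial for $\rho<\xi$, so let $\rho\ge\xi$. Let $g$ be a unit vector supported in $B_t$, and put $a=Pg$, $b=Qg$. By Proposition~\ref{prop:basic}(ii), Proposition~\ref{prop:key} applies to $a_n=x^na$ and $b_n=\bar x^nb$. Let $J$ be the corresponding function.

Let $h$ be the continuous piecewise linear function equal to $0$ on $[0,t]$, to $1$ on $[2t,L]$ and to $0$ on $[2L,\infty)$. For $n\ge1$, the function $\chi(x)=(\bar x/x)^nh(|x|)$ satisfies $|\bar\partial\chi|\le Cn/(t+|x|)$. Since $b=-a$ outside $B_t$, the Cauchy--Pompeiu formula gives
\[
\int h(|x|)|a_n|^2\dd\nu=-\int\chi\,a_n\bar b_n\,\dd\nu=\frac1\pi\int\bar\partial\chi(z)J(z)\,\dd z .
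\]
Let $L\to\infty$. Proposition~\ref{prop:key} shows that
\begin{align*}
\int_{|x|>2t}|a_n|^2\dd\nu&\le Cnjt\int\big([a_n]_z^2+[b_n]_z^2\big)\frac{\dd z}{t+|z|}\\
&\le C_1nj\int\big(|a_n|^2+|b_n|^2\big)(1+|x|/t)^{-1/2}\,\dd\nu ,
\end{align*}
with $C_1\ge1$, because
\[
\int\frac{t\,\dd z}{(t+|z|)(t+|x-z|)^2}\le C\,\frac{\log(2+|x|/t)}{1+|x|/t}.
\]
Put $\rho_n=(4C_1nj)^2t$. The region $|x|>\rho_n$ contributes at most half of the left-hand side, which is finite. The remaining region contributes at most $C_1nj\rho_n^{2n}$. Thus $\|a_n\|^2\le3C_1nj\rho_n^{2n}$.

Choose $n=\lceil\sqrt{\rho/\xi}\,\rceil$, so that $\rho_n/\rho\le64C_1^2/j$. For $j_0$ large enough,
\[
\|1_{|x|\ge\rho}\,a\|\le\sqrt{3C_1nj}\,(64C_1^2/j)^n\le e^{-n}\le\gamma(\rho).\qedhere
\]
\end{proof}

We record three consequences. For atoms $x,y$, and for unit discs $B,B'$ at distance $\rho$,
\begin{equation}\label{eq:decay}
|P_{xy}|\le3\gamma(|x-y|),\quad\|1_{\C\setminus B(y,\rho)}a_y\|\le3\gamma(\rho),\quad\iint_{B\times B'}|G|^2\dd\nu\,\dd\nu\le3\ell^5\gamma(\rho).
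\end{equation}
The last one follows from $\|1_{B'}P1_B\|_{\rm HS}^2\le\|1_{B'}P1_B\|\,\|1_{B'}P\|_{\rm HS}\|P1_B\|_{\rm HS}$.

\section{Simulation of the Ginibre point process}\label{sec:gin}

\subsection{The algorithm and its properties}

At scale $j$, put
\[
\Lambda=j^9\ell,\qquad\eta=j^{-30},\qquad v_j=v(1+8/j),\qquad\tau(y)=\ell^{-2}\int|x-y|^2|a_y(x)|^2\,\nu(\dd x).
\]
To each finite set $\mathcal A\subset\Xi$ we associate the \emph{run} described in Algorithm~\ref{algo:run}. All the randomness used by a call of Algorithm~\ref{algo:disc} is read from the mark of the corresponding point of $\Xi$, in coordinates centred at its position. This includes an independent mark for each new atom, from which its clocks and thresholds at all stages are read. Runs therefore commute with translations.

\begin{algorithm}[h]
\caption{The run associated with a finite set $\mathcal A\subset\Xi$}\label{algo:run}
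\begin{algorithmic}
\STATE {\bf stage $0$:} starting from $(\dd z,\emptyset)$, call Algorithm~\ref{algo:disc} at the positions of the points of $\mathcal A$, in order of increasing time
\FOR{stage $j=j_0,j_0+1,\dots$}
\STATE declare an atom \emph{active} if at most $\ell$ atoms, itself included, lie within distance $2$
\STATE give each active atom a Poisson clock of rate $1$ on $[0,j^2]$, stopped after $\ell$ rings
\FOR{each ring, in order of time, at a point $y$ which is still an atom}
\STATE {\bf sample} independent uniform thresholds $\theta_1\in[\eta,2\eta]$, $\theta_2\in[v_j-2v/j^2,\,v_j-v/j^2]$, $\theta_3\in[1/3,2/3]$, $\theta_4\in[0,1]$
\IF{$\tau(y)<\theta_1$ and $\inf_{|z-y|\le2\Lambda}V_j(z)>\theta_2$}
\STATE make the first move at $y$ if $p_y<\theta_3$, and the second move otherwise; choose the outcome by comparing $\theta_4$ with its probability
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
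\end{algorithm}

During stage $j$, a unit disc contains at most $\ell$ active atoms and sees at most $\ell^2$ moves. By \eqref{eq:dvar}, a move at $y$ changes $V_j(z)$ by $\lambda\alpha-\lambda^2\beta$, where $\alpha$ and $\beta\ge0$ do not depend on the outcome, and
\begin{equation}\label{eq:ab}
|\alpha|\le C\tau(y),\qquad\beta\le C\tau(y)^2 .
\end{equation}
Indeed, $|\alpha|\le\E_\kappa\|b\|^2$, and \eqref{eq:chi} applies. For $\beta$, Proposition~\ref{prop:basic}(iii) shows that the linear part of $\chi_z$ at $y$ does not contribute to $\langle b,a\rangle$, and we use the second bound in \eqref{eq:chi}.

Under Hypothesis~\ref{hyp} we also have, by \eqref{eq:decay},
\begin{equation}\label{eq:far}
|\alpha|+\beta\le2\E_\kappa\|b\|^2\le4\ell^2\Big(\omega(y-z)+\int\omega(x-z)|a_y|^2\dd\nu\Big)\le C\gamma(|y-z|).
\end{equation}
Since $\gamma(2\Lambda)=e^{-\sqrt2j^2}$, the moves of stage $j$ with $|y-z|>2\Lambda$ change $V_j(z)$ by at most $e^{-j^2}$ in total, as long as the hypothesis holds.

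\begin{prop}\label{prop:tame}
In every run, $V_j\ge v_j$ at the beginning of stage $j$, and Hypothesis~\ref{hyp} holds at scale $j$ throughout that stage.
\end{prop}

\begin{proof}
At the beginning of stage $j_0$ this follows from Propositions~\ref{prop:disc} and~\ref{prop:VW}. We argue by induction on the moves, so that \eqref{eq:decay} holds before each of them.

Fix $z$. Consider the last move of stage $j$ made so far within distance $2\Lambda$ of $z$, if there is one. Just before it we had $V_j(z)>v_j-2v/j^2$, and by \eqref{eq:ab} it changed $V_j(z)$ by at most $C\eta$. The other moves made since then changed it by at most $e^{-j^2}$. Hence $V_j(z)\ge v_j-3v/j^2\ge v$ in all cases. At the end of the stage, Proposition~\ref{prop:VW} gives
\[
V_{j+1}\ge(1-j^{-4})(v_j-3v/j^2)\ge v_{j+1}.
\]

By \eqref{eq:rank} and \eqref{eq:decay}, a move at $y$ increases $N(B(z,1))$ by at most $C\gamma(|y-z|)$. Stage $i$ therefore adds at most $C\ell_i^2\xi_i^2=Ci^{10}\ell_i^4$. The initial value is at most $C$, so the total during stage $j$ is less than $\ell_j^5$.
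\end{proof}

The second test in Algorithm~\ref{algo:run} is what makes Proposition~\ref{prop:tame} hold for all outcomes. We now show that it rarely prevents a move.

\begin{prop}\label{prop:progress}
Fix $\mathcal A$ and the state at the beginning of stage $j$, and let $B$ be a disc of radius $\ell$. With conditional probability at least $1-e^{-j^2/7}$, at most $j^{49}$ active atoms of $B$ survive the stage.
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:basic}(iv) to $B(z,3\Lambda)$, and use \eqref{eq:decay} for the part of $\tau(y)$ coming from $|x-y|\ge\Lambda$. At all times, and for all $z$,
\begin{equation}\label{eq:sum}
\sum_{y\text{ active},\ |y-z|\le2\Lambda}\tau(y)\le C\Lambda^2/\ell^2=Cj^{18}.
\end{equation}

Consider the total change of $V_j(z)$ due to the moves within distance $2\Lambda$ of $z$. Such moves have $\tau(y)\le2\eta$ and $\E\lambda=0$. By \eqref{eq:ab} and \eqref{eq:sum}, this process has jumps at most $C\eta$. Its compensator and its predictable quadratic variation are both at most $Cj^2\eta j^{18}=Cj^{-10}$ in absolute value. Bernstein's inequality \cite[Lemma 2.1]{vdG} states that a martingale started at $0$, with jumps at most $b$ and predictable variation at most $\sigma^2$, goes below $-x$ with probability at most $\exp(-x^2/(2\sigma^2+2bx))$. Adding the distant moves, we find that $V_j(z)\ge v_j-v/(2j^2)$ throughout the stage, except with probability $e^{-cj^6}$.

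Apply this to all $z\in\Z^2$ within distance $4\Lambda$ of the centre of $B$, and use Proposition~\ref{prop:VW} to pass to the other values of $z$. Except with probability $e^{-j^2}$, we have $V_j>v_j-v/j^2$ within distance $2\Lambda$ of $B$ throughout the stage, and no clock in $B$ is stopped.

Let $n(u)$ be the number of active atoms left in $B$ at time $u$. By \eqref{eq:sum}, at most $n_*=\lceil Cj^{48}\rceil$ of them have $\tau(y)\ge\eta$. Until one of the two exceptional events occurs, $(n-n_*)^+$ thus decreases by one at rate at least $(n-n_*)^+/6$. The probability that neither occurs and that $n(j^2)>n_*$ is at most $n(0)e^{-j^2/6}\le C\ell^3e^{-j^2/6}$.
\end{proof}

\subsection{Dependence on the input}

For a large integer $k$, put $r=r(k)=k^{500}\ell_k$. Let $\Xi_k$ be the set of points of $\Xi$ with position in $B_r$ and time at most $k^2$. We call its run the \emph{reference run}.

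\begin{prop}\label{prop:stab}
For $k$ large enough, there is an event $E_k$, determined by $\Xi_k$ and of probability at least $1-\ell_k^{-3}$, on which the following holds. For every finite $\mathcal A$ with $\Xi_k\subset\mathcal A\subset\Xi$, the run of $\mathcal A$ and the reference run have the same state on $B(0,2\ell_k)$ at the end of stage $k$. On that disc, $\nu$ consists of at most $k^{50}$ atoms.
\end{prop}

\begin{proof}
For $j_0\le j\le k+1$, put $n_j=\ell_k^{1/19}$ if $j\le\lceil k/50\rceil$, and $n_j=k^{50}$ otherwise. Define $m_{k+1}=k^3$ and, for $j\le k$,
\[
m_j=m_{j+1}+k^{13}n_j+2,\qquad\rho_j=16\,\xi_jm_j^2,\qquad d_j=k^{76}n_j^5 .
\]
Then $k^3\le m_j\le k^{15}n_j$ and $16\Lambda_j\le\rho_j\le k^{36}n_j^2\ell_j$. Moreover,
\begin{equation}\label{eq:budget}
\sum_{j\le k}(2d_j+4)\rho_j\le\sum_{j\le k}k^{113}n_j^7\ell_j\le k^{465}\ell_k .
\end{equation}
Note that $\gamma_j(\rho_j/4)=e^{-2m_j}$, and that any fixed power of $\ell_k$ is negligible compared with $e^{m_j}$.

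\smallskip\noindent\emph{Step 1: the event $E_k$.} A \emph{chain} with step $\rho$ is a sequence of points of $\Xi_k$, or of rings of one stage, with increasing times and with consecutive positions at distance at most $\rho$. A clock is regarded as ringing even after its atom has disappeared.

For stage $j$ of the reference run, define numbers $M_{xx'}$, indexed by the pairs of atoms present at the beginning of the stage. They start at $1$, and at each ring, at $y$ say, $M_{xx'}$ increases by
\begin{equation}\label{eq:M}
C_2\big[\gamma(|x-y|)(M_{yx'}+M_{yy})+\gamma(|x'-y|)M_{xy}\big].
\end{equation}
The absolute constant $C_2$ is fixed in Step 3. Let $E_k$ be the event that the reference run satisfies the following conditions.
\begin{enumerate}[(a)]
\item At the end of stage $0$, $D$ contains $B_{r-1}$, and each unit disc contains at most $\ell_k^{1/100}$ atoms.
\item At the beginning of stage $j$, for $j_0\le j\le k+1$, each disc of radius $\ell_j$ contains at most $n_j$ atoms.
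\item Up to the end of stage $k$, every random threshold, including those of stage $0$, is at distance at least $e^{-k^2}$ from the quantity with which it is compared.
\item Chains in $\Xi_k$ with step $2k^3$ have at most $k^9$ terms. For $j\le k$, chains of rings of stage $j$ with step $2\rho_j$ have at most $d_j$ terms.
\item For $j\le k$, all the $M_{xx'}$ are at most $\exp(k^{13}n_j)$ at the end of stage $j$.
\end{enumerate}

We estimate the probability of failure. The covering in (a) fails with probability at most $Cr^2e^{-ck^2}$. Except with probability $e^{-k^2}$, each disc of radius $2$ contains at most $k^3$ points of $\Xi_k$. By Propositions~\ref{prop:zeta}(iii) and~\ref{prop:disc}(ii), each point produces more than $\ell_k^{1/200}$ atoms with conditional probability at most $C\ell_k^{-10}$. So (a) fails with probability at most $C\ell_k^{-7}$. Under (a) there are at most $\ell_k^3$ atoms in all.

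For $j\le\lceil k/50\rceil$, (b) follows from (a). At the stages $j\ge k/50$ all atoms are active, again by (a). Proposition~\ref{prop:progress}, applied to a grid of discs, then gives (b) for the other values of $j$, except with probability $e^{-ck^2}$.

For (c), each threshold is independent of the quantity with which it is compared, and has density at most $k^{31}$. The expected number of comparisons is at most $\ell_k^C$.

For (d), the expected number of chains with $d$ terms in $\Xi_k$ is at most $\ell_k^3(4\pi k^8)^d/d!$. Given (a) and (b) at the beginning of stage $j$, a disc of radius $2\rho_j$ contains at most $k^{73}n_j^5$ atoms. The corresponding expectation for that stage is thus at most $\ell_k^3(k^{75}n_j^5)^d/d!$.

For (e), condition (b) gives $\sum_y\gamma(|x-y|)\le Cj^{10}n_j$. Gronwall's lemma bounds the conditional mean of $M_{xx'}$ at time $j^2$ by $\exp(Cj^{12}n_j)$, and we apply Markov's inequality. Altogether, $\PP(E_k^c)\le\ell_k^{-3}$ for large $k$.

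\smallskip\noindent\emph{Step 2: stage $0$.} Assume $E_k$, and mark the run of $\mathcal A$ with a prime. Consider a point of $\Xi_k$ with position $x\in B(0,r-2k^3)$. Suppose that both runs behaved identically at all earlier points within distance $2k^3$. Then the states agree on $B(x,k^3)$. By Proposition~\ref{prop:disc}(iii) and (c), both runs accept the same trial.

Any disagreement can therefore be traced back along a chain to a point outside $B(0,r-2k^3)$. By (d), the states agree on $B(0,r-k^{13})$ at time $k^2$. By (a), the later points of $\mathcal A$ change nothing there.

Put $r_{j_0}=r/2$ and $r_{j+1}=r_j-(2d_j+4)\rho_j$. We prove the following statement by induction on $j\le k+1$.
\begin{itemize}
\item[$(*)_j$] At the beginning of stage $j$, the two states agree and are purely atomic on $B(0,r_j)$. The atoms there have the same marks, and satisfy $|P_{xx'}-P'_{xx'}|\le e^{-m_j}$.
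\end{itemize}
For $j=j_0$ this follows from Proposition~\ref{prop:disc}(iii), since $m_{j_0}\le r/8$. By \eqref{eq:budget}, $r_{k+1}\ge2\ell_k$, so $(*)_{k+1}$ and (b) prove the proposition.

\smallskip\noindent\emph{Step 3: stage $j$.} Assume $(*)_j$ and write $\rho=\rho_j$. The runs have the same rings in $B(0,r_j-2)$. Set $P_{xx'}=0$ once $x$ or $x'$ is no longer an atom, and let $\mathcal E_{xx'}=|P_{xx'}-P'_{xx'}|$.

By \eqref{eq:rank}, a move at $y$ adds $-\lambda P_{xy}P_{yx'}$ to $P_{xx'}$ when $x,x'\ne y$. It multiplies $P_{xy}$ and $P_{yy}$ by bounded functions of $p_y$. For each of the four outcomes, these functions and $\lambda$ are Lipschitz on the allowed range of $p_y$. Together with \eqref{eq:decay}, this has two consequences.

First, the increment of $P_{xx'}$ is at most $C\gamma(|x-y|)\gamma(|x'-y|)$. Hence, in either run, all the moves with $\max(|x-y|,|x'-y|)\ge\rho$ change $P_{xx'}$ by at most $e^{-m_j}$ in total. Second, if both runs make the same move at $y$ with the same outcome, their increments of $P_{xx'}$ differ by at most the expression \eqref{eq:M} with $\mathcal E$ in place of $M$. This fixes $C_2$.

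Call a ring of the reference run \emph{exposed} if it ends a chain with step $2\rho$ whose first term lies outside $B(0,r_j-3\rho)$. We show by induction on time that:
\begin{enumerate}[(1)]
\item both runs act identically at each unexposed ring;
\item if $x\in B(0,r_j-2\rho)$, $x'\in B(0,r_j)$, and no exposed ring has yet occurred in $B(x,\rho)$, then $\mathcal E_{xx'}\le3e^{-m_j}M_{xx'}$.
\end{enumerate}
If a ring at $y$ is unexposed, so are all earlier rings in $B(y,2\rho)$. Just before it, the two states therefore agree on $B(y,\rho)$, and (2) holds for all pairs in that disc.

To prove (2), note that the initial error and the distant moves of the two runs contribute at most $3e^{-m_j}$. The remaining moves are made at unexposed rings, at points $y$ such that $x,x'\in B(y,\rho)$. Each contributes at most $3e^{-m_j}$ times the increment \eqref{eq:M}. Summing gives (2).

To prove (1), consider an unexposed ring at $y$. By (2) and (e), $\mathcal E\le e^{-m_{j+1}}\le e^{-k^3}$ on $B(y,\rho)$. The quantities $\tau(y)$ and $V_j(z)$, for $|z-y|\le2\Lambda$, are integrals of $|G|^2$. The pairs in $B(y,\rho)$ contribute a sum of at most $\ell_k^6$ terms $|P_{xx'}|^2$, with coefficients at most $\rho^2$ which are the same in both runs. The other pairs contribute at most $e^{-m_j}$ in either run. For $\tau(y)$ this follows from \eqref{eq:decay}. For $V_j(z)$, we must bound $\ell^2\iint\omega(x-z)|G(x,x')|^2$ over these pairs. If $|x-z|\ge\rho/4$ we use the decay of $\omega$ and Hypothesis~\ref{hyp}. Otherwise $|x-x'|\ge\rho/2$, and we use the last bound in \eqref{eq:decay}. So all the tested quantities, including $p_y$, differ between the runs by at most $\ell_k^Ce^{-k^3}<e^{-k^2}$. By (c), the runs take the same decisions. This proves (1).

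By (d), no ring in $B(0,r_{j+1}+\rho)$ is exposed. Then (1), (2) and (e) give $(*)_{j+1}$.
\end{proof}

\subsection{Ginibre point process on the whole plane}

\begin{thm}\label{thm:upper}
There is a finitary coding of the Ginibre process from the Poisson process, with a coding radius $R$ such that
\[
\PP(R>r)\le C(\log r)^Ar^{-2},\qquad r\ge2,
\]
for absolute constants $C$ and $A$.
\end{thm}

\begin{proof}
Let $X$ be the set of points $x$ with the following property: there is a finite $\mathcal A_0\subset\Xi$ such that $x$ is eventually transferred to $F$ in the run of every finite $\mathcal A\supset\mathcal A_0$. This definition commutes with translations.

Let $E_k^*$ be the event that $E_k$ holds and that the reference run has no atom in $B_1$ at the end of stage $k$. It is determined by $\Xi_k$. On $E_k^*$, Proposition~\ref{prop:stab} shows that $X\cap B_1$ is the set $F\cap B_1$ of the reference run at the end of stage $k$.

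We bound $q=\PP(E_k\setminus E_k^*)$ by averaging over translations. Let $\Xi_k(z)$, $E_k(z)$ and $E_k^*(z)$ be the same objects centred at $z$, where $|z|<\ell_k$. On $E_k\cap E_k(z)$, the runs of $\Xi_k$ and of $\Xi_k(z)$ agree on $B(z,1)$ at the end of stage $k$, since both agree with the run of the union. If in addition $E_k^*(z)$ fails, then $z$ is within distance $1$ of one of the at most $k^{50}$ atoms left in $B(0,2\ell_k)$ by the reference run. Integrating over $z$ gives $\pi\ell_k^2(q-\ell_k^{-3})\le\pi k^{50}$. Hence
\begin{equation}\label{eq:cert}
\PP(E_k^*)\ge1-2k^{50}\ell_k^{-2}.
\end{equation}

Next we identify the law of $X$. Let $O$ be a bounded set, covered by discs $B(z_i,1)$, $1\le i\le m$. Let $s$ be the state at the end of stage $k$ in the run of $\bigcup_i\Xi_k(z_i)$. This run has made finitely many operations, so Propositions~\ref{prop:disc} and~\ref{prop:move} give $\E\mu_s=\mu$. On $\bigcap_iE_k^*(z_i)$ we have $\nu(O)=0$ and $F\cap O=X\cap O$. The restriction of $\mu_s$ to $O$ is then the point mass at $X\cap O$. By \eqref{eq:cert}, the law of $X\cap O$ is within $2mk^{50}\ell_k^{-2}$ of the Ginibre law in total variation. Letting $k\to\infty$ shows that $X$ has law $\mu$.

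Finally, realize $\Xi$ as in Proposition~\ref{prop:noise}. Let $R=3r(k)+7$, where $k$ is the first large integer such that $B(0,r(k))$ contains a seed and $E_k^*$ holds. This is a coding radius. Since $r(k)=k^{500}2^k$, the bound follows from \eqref{eq:cert}.
\end{proof}

\subsection{Optimality of the exponent}

We use the central limit theorem of Rider and Vir\'ag \cite[Theorem 1]{RV}. If $X$ has law $\mu$ and $f\in H^1\cap L^1$ is real, then as $L\to\infty$,
\[
\sum_{x\in X}f(x/L)-\frac{L^2}\pi\int f
\]
converges in law to a centred Gaussian variable with variance $\frac1{4\pi}\int|\nabla f|^2$. By linearity, the convergence holds jointly for several functions.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that every coding radius of every coding of the Ginibre process satisfies $\PP(R>r)\ge cr^{-2}$ for all $r\ge1$. The same holds if the points of $\Pi$ carry independent identically distributed marks.
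\end{thm}

\begin{proof}
By monotonicity it suffices to treat large $r$. Suppose that $r^2\PP(R>r)\to0$ along a sequence $r\to\infty$, where the coding may depend on $r$. Choose $L\in[100r,101r]$ such that $L^2/\pi\in\Z+\frac12$, and tile the plane with squares of side $L/\lceil L\rceil$. In each tile, use the input within distance $r$ of its centre to compute the output, and return the empty set if the coding radius at that centre exceeds $r$. On any square of side $L$, the result equals $\Phi(\Pi)$ with probability at least $1-CL^2\PP(R>r)$, which tends to $1$.

Apply the same rule to a Poisson process on the torus $\C/L\Z^2$, extended periodically. We obtain a finite configuration $\tilde X$ on the torus. Let $(f_a)$ be the partition of unity of $\C/\Z^2$ into $100$ products of tent functions, supported on squares of side $1/5$ centred on the grid $\frac1{10}\Z^2$. Put
\[
S_a=\sum_{x\in\tilde X}f_a(x/L)-\frac{L^2}\pi\int f_a .
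\]
Then $\sum_aS_a=\#\tilde X-L^2/\pi$, so that $|\sum_aS_a|\ge1/2$.

If the supports of $f_a$ and $f_b$ are disjoint, they are at distance at least $1/10$. Then $S_a$ and $S_b$ use disjoint parts of the input, and are independent. Otherwise both supports lie in a square of side $2/5$. After dilation by $L$, the $(r+1)$-neighbourhood of this square embeds in the torus. The law of $(S_a,S_b)$ is then within $o(1)$, in total variation, of that of the same statistics of the Ginibre process.

In both cases, $(S_a,S_b)$ converges to a centred Gaussian pair with covariance $\frac1{4\pi}\int\nabla f_a\cdot\nabla f_b$. Along a subsequence the whole vector $(S_a)$ converges in law. The sum of the coordinates of the limit has mean zero and variance $\frac1{4\pi}\int|\nabla\sum_af_a|^2=0$. This contradicts $|\sum_aS_a|\ge1/2$.
\end{proof}

\begin{rem}
Every coding reads a disc of infinite expected area, while the coding of Theorem~\ref{thm:upper} has $\E R^p<\infty$ for all $p<2$. We have not tried to make $A$ small, and we do not know whether the logarithmic factor can be removed. The proof of Theorem~\ref{thm:lower} needs a torus whose area is not a multiple of $\pi$. It therefore says nothing about rules which only commute with the translations of a lattice of covolume $\pi$, and we leave open whether such rules can have lighter tails.
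\end{rem}

\end{document}
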